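# A short proof of integrality for stochastic capacity expansion with three sources of capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the scenario tree model of Taghavi and Huang, in which a single resource is acquired permanently, through one-period contracts, or on the spot market. We give a short, direct proof that its LP relaxation is integral for integer demands: rounding down the cumulative capacities keeps every tight constraint tight, and so cannot move a vertex. The same rounding shows that the constraint matrix is totally unimodular.

*Keywords:* Capacity expansion; Scenario tree; Integral polyhedron; Rounding

## 1. Introduction

A firm facing uncertain demand can own capacity, reserve it by contract, or buy it on the spot market when the need arises. Since capacity comes in whole units, planning these purchases leads to a multi-stage stochastic integer program. Taghavi and Huang [8, Theorem 1] showed that for a single resource, one-period contracts and integer demands, the integrality restrictions can be dropped. In this paper, we derive their theorem from one telescoping sum.

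The earlier proofs known to us go through total unimodularity. Huang and Ahmed [6] studied the scenario tree model with permanent capacity alone. For three sources, Taghavi and Huang [8] ordered the nodes by a modified depth-first search, so that the constraint matrix becomes an interval matrix. Their conclusion then rests on two further results: interval matrices are totally unimodular, and totally unimodular systems with integer right-hand sides have integral vertices [5]. They used interval matrices again in [9]. One could instead check that the column supports form a laminar family and appeal to the unimodularity of such families [3, Example 12], or of network matrices [7, Theorem 13.20]. Our proof needs no ordering of the nodes, no special class of matrices, and no determinants.

Rounding partial sums and taking differences is a known device. Bartholdi et al. [1] used it for cyclic staffing, and Haverkort et al. [4] for edge weights in a tree. Bertsimas et al. [2] proved the integrality of several classical polyhedra by dependent randomized rounding. Our contribution is to apply the device to the present model, in a form that requires neither averaging nor a comparison of costs.

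We keep the notation of [8]. Let $\mathcal T$ be a scenario tree with $N$ nodes. The parent of node $n$ is $a(n)$, the nodes on the path from the root to $n$ form $\mathcal P(n)$, and $\bar{\mathcal P}(n)=\mathcal P(n)\setminus\{n\}$. When $n$ is the root, any quantity indexed by $a(n)$ is zero. Each node $n$ carries the following quantities.

*Parameters:*

- $c_n^p,\ c_n^c,\ c_n^s$: nonnegative unit prices of permanent, contract and spot capacity;
- $p_n,\ d_n$: probability and demand.

*Decision variables:*

- $x_n,\ y_n,\ z_n$: amounts of permanent, contract and spot capacity acquired.

The model is

$$
\begin{aligned}
\text{Min}\quad & \sum_{n\in\mathcal T}p_n\left(c_n^p x_n+c_n^c y_n+c_n^s z_n\right)\\
\text{s.t.}\quad & \sum_{m\in\bar{\mathcal P}(n)}x_m+y_{a(n)}+z_n\ge d_n && \forall\, n\in\mathcal T,\\
& x_n,y_n,z_n\in\mathbb Z^+ && \forall\, n\in\mathcal T.
\end{aligned}\tag{1}
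$$

Its LP relaxation is feasible and has nonnegative variables and costs, so the minimum is attained at a vertex. Recall that a vertex is a feasible point that is the unique solution of its tight constraints, read as equations.

**Theorem 1** (Taghavi and Huang [8]). *For integer demands, every vertex of the LP relaxation of (1) is integral. In particular, the relaxation has an integral optimal solution.*

**Proof.** Let $(x,y,z)$ be a vertex and put $X_n=\sum_{m\in\mathcal P(n)}x_m$. Define the integers

$$
\begin{aligned}
\hat x_n&=\lfloor X_{a(n)}+x_n\rfloor-\lfloor X_{a(n)}\rfloor,\\
\hat y_n&=\lfloor X_n+y_n\rfloor-\lfloor X_n\rfloor,\\
\hat z_n&=\lfloor X_{a(n)}+y_{a(n)}+z_n\rfloor-\lfloor X_{a(n)}+y_{a(n)}\rfloor.
\end{aligned}\tag{2}
$$

A variable that is zero stays zero. Since $X_{a(m)}+x_m=X_m$, the new capacity at node $n$ telescopes to the floor of the old one:

$$
\sum_{m\in\bar{\mathcal P}(n)}\hat x_m+\hat y_{a(n)}+\hat z_n
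=\lfloor X_{a(n)}\rfloor+\hat y_{a(n)}+\hat z_n
=\lfloor X_{a(n)}+y_{a(n)}+z_n\rfloor.\tag{3}
$$

As $d_n$ is an integer, a tight demand constraint stays tight. Thus $(\hat x,\hat y,\hat z)$ solves the equations whose unique solution is $(x,y,z)$. The two vectors are therefore equal, and $(x,y,z)$ is integral. □

## 2. Consequences and scope

The proof of Theorem 1 is complete and uses nothing from this section. Here we record two by-products of the rounding and examine the role of the contract length.

Write $v=(x,y,z)$, and write the relaxation as $\min\{c^\top v: Av\ge d,\ v\ge0\}$. Formula (2) defines an integer vector $\hat v$ for every real vector $v$, feasible or not. The computation above gives, with floors taken componentwise,

$$
v_j=0\ \Longrightarrow\ \hat v_j=0,\qquad\qquad A\hat v=\lfloor Av\rfloor.\tag{4}
$$

### 2.1. Total unimodularity

We first recover the matrix property established in [8].

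**Corollary 1.** *The constraint matrix $A$ of (1) is totally unimodular.*

**Proof.** Let $B$ be a nonsingular square submatrix of $A$ with column set $J$, and let $b$ be an integer vector. Set $v_J=B^{-1}b$ and $v_j=0$ for $j\notin J$. By (4), $B\hat v_J=b$, so $B^{-1}b=\hat v_J$ is integral. Letting $b$ run through the unit vectors shows that $B^{-1}$ is integral. Hence $\det B$ and $\det B^{-1}$ are integers with product 1, and $\det B=\pm1$. □

### 2.2. Rounding an optimal solution

When costs are tied, the relaxation can also have fractional optimal solutions. Formula (2) converts any of them into an integral one with $O(N)$ arithmetic and floor operations.

**Corollary 2.** *If the demands are integers and $v$ is optimal for the LP relaxation of (1), then $\hat v$ is optimal for (1).*

**Proof.** The floor function is nondecreasing, so $\hat v\ge0$ and $A\hat v=\lfloor Av\rfloor\ge d$. By (4), each constraint that is tight at $v$ is tight at $\hat v$. Therefore $v+\varepsilon(v-\hat v)$ is feasible for small $\varepsilon>0$, and the optimality of $v$ gives $c^\top\hat v\le c^\top v$. □

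### 2.3. Longer contracts

Theorem 1 is stated, both here and in [8], for model (1), whose contracts last one period. It is remarked in [8] that the formulation also accommodates longer contracts. Integrality need not carry over to that setting.

**Example 1.** Suppose that $y_n$ serves the descendants of $n$ in the next three periods. Take the tree with the two scenarios $(1,2,3,4,5,6)$ and $(1,2,7,8,9,10)$. Let $d_4=2$, and let all other demands be 1. Choose the objective coefficients, probabilities included, as follows:

- 2 for $x_1$;
- 1 for each of $y_1,y_2,y_3$;
- $1/60$ for each of $z_1,z_3,z_5,z_7,z_8,z_{10}$;
- at least 3 for every remaining variable.

When the remaining variables are zero, the constraints at nodes 2, 9, 6 and 4 read

$$
x_1+y_1\ge1,\qquad x_1+y_2\ge1,\qquad x_1+y_3\ge1,\qquad x_1+y_1+y_2+y_3\ge2.
$$

Taking $x_1=y_1=y_2=y_3=1/2$ and one spot unit at each of the other six nodes gives a feasible solution of the relaxation with cost $2.6$.

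An integral solution of cost below 3 would set the remaining variables to zero, and so would satisfy the four inequalities. If $x_1=0$, the first three force $y_1+y_2+y_3\ge3$. If $x_1\ge1$, the fourth forces $2x_1+y_1+y_2+y_3\ge3$. Thus every integral solution costs at least 3, and the relaxation has no integral optimal solution.
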